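# WEIGHTED-BOOTSTRAP AVERAGING MAKES THE COST OF SURPLUS COMPONENTS DIMENSION-FREE AT LOW-RANK SINGULARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decisions based on a fitted model inherit the noise absorbed by components that the population does not have. We show that averaging weighted-likelihood bootstrap (WLB) fits can remove almost all of this noise, without a prior, a penalty, or order selection. We treat two families with known identity noise covariance: Gaussian factor models, and Gaussian location mixtures with weights bounded away from zero at a homogeneous truth. Fits are global likelihood maximizers over compact sets, and the sample size $N$ grows before the dimension. With $k$ surplus components in $n\ge k$ free dimensions, $N$ times the excess Kullback–Leibler risk has a limit of order $kn$ for the plug-in fit and for the parametric bootstrap (PB) average. The limit is $kn/4$ for Bayesian prediction with a continuous positive prior density. For the WLB average it is of order $k^2$, and it tends to $24k^2$ as $n$ grows. In the limiting Gaussian matrix experiment, WLB satisfies an oracle inequality at every signal in the model. For rank-one fits and $n\to\infty$, it strictly improves on the plug-in fit and on PB at every signal strength. For general models with a finite-dimensional tangent cone and suitable moments, the WLB risk coefficient is at most the variance of the limiting log-likelihood ratio, while the plug-in coefficient is its mean.

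## 1 INTRODUCTION

A planner who models demand for many products rarely knows how many customer groups or common factors are present. The usual precaution is to allow too many. Each surplus component then searches the whole product space for a pattern, finds one in the sampling noise, and passes it to the decision. The resulting loss grows with the number of products.

Anonymous (2026) proposes bootstrap ensembles as a prior-free response to parameter uncertainty. That paper refits a model by the weighted-likelihood bootstrap (WLB) or the parametric bootstrap (PB). It then minimizes the average of the fitted costs (BAG), or an average of their upper percentiles (APUB). Its experiments with mixtures report lower regret than fitted-model optimization (FMO), and usually slightly lower regret for WLB than for PB. Its theory gives both bootstraps the same guarantees and leaves nonregular fitting open.

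We ask whether a bootstrap ensemble can protect against overfitting as a posterior does. In a correctly specified regular model the question has no first-order content, because all these methods have the same leading predictive risk. An overfitted model is singular, and there Bayesian averaging can have a much smaller leading risk than maximum likelihood (Watanabe, 2009). We show that at low-rank singularities in high dimension, WLB does better than the posterior under any continuous positive prior density. PB retains the order of the FMO loss.

**Why the two bootstraps separate.** Locally, a surplus component follows a top eigenvector of a noise matrix. PB treats that component as true and adds fresh noise, so its refits find it again. WLB adds fresh noise to the entire original noise matrix, in which many other directions are almost as attractive. Its refits choose nearly orthogonal directions. A single WLB fit has twice the risk of FMO, but the average spreads the surplus thinly over the whole space.

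**Results and scope.** Theorem 1 bounds the WLB risk coefficient by the variance of the log-likelihood ratio for any finite-dimensional tangent cone. Theorem 2, the main result, is an oracle inequality for the cone of positive semidefinite matrices of rank at most $k$. Its remainder is of order $k^2$ in every dimension. Theorem 3 gives exact limiting risk curves for rank-one fits and shows that the gain over FMO and PB persists at every signal strength. Theorem 4 transfers the results to iid samples from mixtures and factor models, and Corollary 1 covers positive APUB levels.

The statements about iid data take $N\to\infty$ at fixed dimension and assume global likelihood maximization. They concern predictive risk and regret, not coverage. The Bayesian comparison is made in the same model, at a fixed truth. Sparsity priors and consistent order selection lie outside it and can also avoid a loss proportional to dimension.

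## 2 RELATED WORK

**Bootstrap prediction and optimization.** APUB was introduced by Liu et al. (2026), WLB by Newton & Raftery (1994), and PB predictive distributions by Harris (1989). In regular models, Fushiki et al. (2004; 2005) relate bootstrap prediction to Bayesian prediction and obtain second-order improvements on the plug-in fit. Under misspecification, bootstrap prediction can improve on Bayes at first order (Fushiki, 2005; see also Pompe, 2021). Bühlmann & Yu (2002) analyze bagging as Gaussian smoothing of hard decisions, which is also our starting point. We are not aware of an earlier dimension-free risk bound for bootstrap averaging at a correctly specified singularity.

**Singular models.** Likelihood asymptotics through tangent cones go back to Chernoff (1954); see Drton (2009). Drton & Williams (2011) study the failure of bootstrap tests at singularities. Watanabe (2009) identifies the Bayesian risk coefficient with a volume exponent. The FMO and Bayesian parts of Proposition 1 are versions of these results, proved here under our conditions. Dwivedi et al. (2020) study overfitted mixtures with fixed weights. When weights may vanish, suitable priors empty the surplus components (Rousseau & Mengersen, 2011).

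**Eigenvector sensitivity and shrinkage.** Chatterjee (2008) connects small variance of a Gaussian maximum with instability of its maximizer, and Theorem 1 rests on the variance identity he uses. He and Bordenave et al. (2020) prove noise sensitivity of top eigenvectors. The quadratic form in our Lemma 2 is that of the eigenvector moment flow of Bourgade & Yau (2017), and we use it in the manner of Nash (1958). Limiting overlap densities of the kind behind the constant 24 appear in Allez & Bouchaud (2014). Explicit spectral shrinkers can be optimized (Gavish & Donoho, 2017), and Josse & Wager (2016) derive a low-rank regularizer from a bootstrap. Our subject is the ordinary average of unpenalized refits.

## 3 FOUR ENSEMBLES AND THEIR PREDICTIVE RISK

Let $\xi_1,\ldots,\xi_N$ be iid from $P_\vartheta$, a member of a family $\{P_\theta:\theta\in\Theta\}$ with positive densities $p_\theta$. A decision $x$ has expected cost $H(x,\theta)=\mathbb E_\theta\,\ell(x,\xi)$.

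### 3.1 Fits and ensembles

An ensemble is a data-dependent probability law $Q$ on $\Theta$. All fits below are measurable global maximizers.

**FMO.** $Q^{\rm F}$ is the point mass at the maximum likelihood fit $\widehat\theta$.

**PB.** $Q^{\rm P}$ is the conditional law of the fit to $N$ fresh draws from $P_{\widehat\theta}$.

**WLB.** $Q^{\rm W}$ is the conditional law of the maximizer of $\sum_i e_i\log p_\theta(\xi_i)$, where the $e_i$ are iid $\mathrm{Exp}(1)$.

**Bayes.** $Q^\pi$ is the posterior under a prior $\pi$.

### 3.2 From predictive risk to regret

Minimizing $\int H(x,\theta)\,Q(d\theta)$ is the same as optimizing under $P_Q=\int P_\theta\,Q(d\theta)$. If costs lie in $[0,1]$, Pinsker's inequality bounds the regret of the resulting decision $x_Q$:

$$H(x_Q,\vartheta)-\inf_xH(x,\vartheta)\le 2\,\mathrm{TV}(P_\vartheta,P_Q)\le\sqrt{2\,\mathrm{KL}(P_\vartheta\|P_Q)}.\tag{1}$$

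Under logarithmic loss, the regret equals the divergence. We therefore compare

$$R_N^m(\vartheta)=\mathbb E\,\mathrm{KL}(P_\vartheta\|P_{Q^m}),\qquad m\in\{\mathrm F,\mathrm P,\mathrm W,\pi\}.$$

At a fixed truth $\theta_0$, the *risk coefficient* is $\mathcal R^m=\lim_NNR^m_N(\theta_0)$.

## 4 THEORY: FROM TANGENT CONES TO DIMENSION-FREE RISK

We first reduce each method to an estimator of a Gaussian mean, and then analyze those estimators. All proofs are in Appendix A. We write $|\cdot|$ for Euclidean and Frobenius norms, $P_0=P_{\theta_0}$, and $g_\theta=\log(p_\theta/p_{\theta_0})$. The following conditions do not require identifiability.

*(S1)* $\Theta$ is a compact Euclidean set, and $g_\theta(\xi)$ is $\Gamma(\xi)$-Lipschitz in $\theta$, where $\Gamma\ge1$ and $\sup_\theta\mathbb E_\theta\Gamma^p<\infty$ for every $p$.

*(S2)* There is a continuous $h:\Theta\to\mathbb R^q$ that vanishes exactly when $P_\theta=P_0$, and

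$$\big|g_\theta-\langle h(\theta),\psi\rangle+\tfrac12|h(\theta)|^2-\langle h'(\theta),\psi'\rangle\big|\le|h(\theta)|^{5/2}\,\Gamma .$$

Here $\psi,\psi'$ are finite-dimensional statistics, centered under $P_0$ and bounded in norm by $\Gamma$. Also $\mathrm{Cov}_0\,\psi=I$ and $|h'|\le C|h|^{3/2}$.

*(S3)* As $t\to\infty$, the sets $t\,h(\Theta)$ converge in the Kuratowski sense to a closed cone $\mathcal C$, which need not be convex.

*(S4)* For some $\alpha>0$, the measures $t^{2\alpha}\pi\{t\,h\in\cdot\}$ converge vaguely, as $t\to\infty$, to a nonzero locally finite measure.

Let $\Pi(y)$ be a nearest point of $\mathcal C$ to $y$. It is unique for almost every $y$. Let $G,Z$ be independent standard Gaussian vectors.

**Proposition 1 (Gaussian reduction).** *Assume (S1)–(S3) and $\sqrt N\,h(\vartheta_N)\to u_0$. Put $Y=u_0+G$ and*

$$\delta^{\rm F}=\Pi(Y),\qquad\delta^{\rm P}=\mathbb E_Z\Pi(\Pi(Y)+Z),\qquad\delta^{\rm W}=\mathbb E_Z\Pi(Y+Z).\tag{2}$$

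*Then $NR_N^m(\vartheta_N)\to\frac12\mathbb E|\delta^m-u_0|^2$ for $m\in\{\mathrm F,\mathrm P,\mathrm W\}$. If (S4) also holds, then $\mathcal R^\pi=\alpha$.*

The limiting log-likelihood ratio at $\theta_0$ is $\Lambda(G)$, where

$$\Lambda(y)=\sup_{u\in\mathcal C}\{\langle u,y\rangle-\tfrac12|u|^2\}=\tfrac12|\Pi(y)|^2 .$$

**Theorem 1 (Mean and variance of the likelihood ratio).** *Under (S1)–(S3),*

$$\mathcal R^{\rm F}=\mathbb E\Lambda(G),\qquad\mathcal R^{\rm W}\le\operatorname{Var}\Lambda(G).$$

*The inequality is an equality exactly when $\mathcal C$ is a linear subspace. An ensemble of $B$ conditionally independent WLB fits has coefficient $(1-1/B)\mathcal R^{\rm W}+2\mathcal R^{\rm F}/B$.*

In a regular model, $\Lambda(G)$ is half a chi-squared variable, so its mean and variance agree. A search over many competing directions can make the mean far larger than the variance. Averaging does not help on every cone, however. On a half-line, $\mathcal R^{\rm F}=1/4$ and $\mathcal R^{\rm W}=1/6+\sqrt3/(4\pi)\approx0.30$.

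We now specialize to the cone produced by surplus components. In the space of symmetric $n\times n$ matrices, let

$$\mathcal C_k=\{S\succeq0:\operatorname{rank}S\le k\}.$$

A standard Gaussian matrix has variance $1$ on the diagonal and $1/2$ off it. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The map $\Pi$ keeps the positive parts of the top $k$ eigenvalues.

**Theorem 2 (Oracle inequality for WLB).** *There are universal constants $c,C>0$ such that the following hold for all $1\le k\le n$ and $\mathcal C=\mathcal C_k$.*

*(a) For every $S\in\mathcal C_k$ and $Y=S+G$,*

$$\mathbb E|\delta^{\rm W}-S|^2\le C\Big(\sum_i\min\{\lambda_i(S)^2,n\}+k^2\Big).\tag{3}$$

*(b) At $S=0$, we have $\mathbb E|\delta^{\rm W}|^2\ge ck^2$, and both $\mathbb E|\delta^{\rm F}|^2$ and $\mathbb E|\delta^{\rm P}|^2$ lie in $[ckn,Ckn]$.*

*(c) At $S=0$, for fixed $k$ and $n\to\infty$, we have $\mathbb E|\delta^{\rm W}|^2\to48k^2$ and $\mathbb E|\delta^{\rm F}|^2\sim2kn$.*

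The sum in (3) charges $n$ for each component strong enough to estimate, and charges each weaker component its squared size. The fitted rank enters only through $k^2$. Allowing $\sqrt n$ surplus components therefore costs about as much as estimating one real component.

A gain at a singular point is often paid for by a large loss nearby. The next theorem shows that this does not happen for rank-one fits.

**Theorem 3 (Risk at every signal strength).** *Let $k=1$ and $S=\beta\sqrt{n/2}\,vv^\top$, with $|v|=1$ and $\beta\ge0$ fixed. Put $b=\max(\beta,1)$, $c_*=b-1/b$, and*

$$c^{\rm F}=b+\frac1b,\qquad c^{\rm P}=c^{\rm F}-(c^{\rm F})^{-3},\qquad c^{\rm W}=\begin{cases}0,&\beta\le\sqrt2,\\[2pt] \dfrac{\beta^4-4}{\beta(\beta^2-1)},&\beta>\sqrt2.\end{cases}$$

*As $n\to\infty$,*

$$\frac2n\,\mathbb E|\delta^m-S|^2\to\mathcal L^m(\beta):=\beta^2-c_*^2+(c^m-c_*)^2 .$$

*For every $\beta\ge0$,*

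$$\mathcal L^{\rm W}(\beta)<\mathcal L^{\rm P}(\beta)<\mathcal L^{\rm F}(\beta).$$

*Moreover, $\sup_\beta\mathcal L^{\rm W}(\beta)<2.2$, whereas $\mathcal L^{\rm P}(1)=289/64$ and $\mathcal L^{\rm F}(1)=5$.*

Each method asymptotically reports a multiple of the leading eigenprojector of $Y$. The best multiple is $c_*$, whose worst-case limiting loss is $2$. The worst case for WLB is within ten percent of this value.

## 5 MIXTURES AND FACTOR MODELS

### 5.1 Risk of surplus components

**Mixed-normal model.** Let $P_\theta=\sum_{j=1}^{k+1}w_j\mathcal N(m_j,I_d)$, with $1\le k\le d$. The means range over a closed ball about the origin. The weights range over a nonempty compact set of strictly positive probability vectors. The truth is $\mathcal N(0,I_d)$. The prior makes weights and means independent and gives the means a continuous positive density. Set $n=q_0=d$.

**Factor model.** Let $P_\theta=\mathcal N(\mu,I_d+VV^\top)$, with $V\in\mathbb R^{d\times K}$ and $K\le d$. Both $\mu$ and $V$ range over closed balls about the origin, and the prior has a continuous positive density. The truth is any interior point with $r_0=\operatorname{rank}V_0<K$. Set $k=K-r_0$, $n=d-r_0$, and $q_0=d+r_0(r_0+1)/2+r_0n$.

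In both cases, $q_0/2$ is the risk coefficient of an oracle that fits the true order.

**Theorem 4 (Cost of overfitting).** *In either model, (S1)–(S4) hold with $\mathcal C=\mathbb R^{q_0}\times\mathcal C_k$. The excess coefficients $\Delta^m=\mathcal R^m-q_0/2$ are given in Table 1, where $\asymp$ hides only universal constants.*

Table 1: Excess risk coefficient for $k$ surplus components.

| Ensemble | All $1\le k\le n$ | $k$ fixed, $n\to\infty$ |
|---|---|---|
| FMO | $\asymp kn$ | $(1+o(1))\,kn$ |
| PB | $\asymp kn$ | $(225/256+o(1))\,n$ for $k=1$ |
| Bayes | $kn/4$ | $kn/4$ |
| WLB | $\asymp k^2$ | $24k^2+o(1)$ |

Thus $\mathcal R^{\rm W}/(q_0/2)\to1$ whenever $k=o(\sqrt d)$. In the mixture, the Bayesian ratio is $1+k/2$. The constant $24$ shows that the advantage over Bayes is a high-dimensional one.

A small ensemble suffices to obtain it. For the mixture with fixed $k$, Theorem 1 gives $B$ WLB fits the coefficient $d\{1/2+(4k+1)/(2B)+o(1)\}$. Eleven fits therefore improve on the exact posterior for all large $d$.

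### 5.2 Positive APUB levels

At level $\gamma\in[0,1)$, APUB maximizes the ensemble cost over reweightings $\omega Q$ with $0\le\omega\le1/(1-\gamma)$ and $\int\omega\,dQ=1$. Suppose the decision set is compact and convex, and $H$ is bounded, continuous, and convex in $x$. By the minimax theorem, every APUB decision is then optimal under one such $P_{\omega Q}$, so (1) applies to it.

**Corollary 1 (Reweighted WLB ensembles).** *In either model of Section 5.1, fix $\gamma\in[0,1)$. For any measurable data-dependent reweightings $\omega_N$ of $Q^{\rm W}$ as above,*

$$\limsup_NN\,\mathbb E\,\mathrm{KL}(P_0\|P_{\omega_NQ^{\rm W}})\le\frac12\Big(\sqrt{q_0}+\sqrt{\tfrac{\gamma}{1-\gamma}}\Big)^2+\frac{\Delta^{\rm W}}{(1-\gamma)^2}.$$

The surplus term remains dimension-free at every fixed level.

## 6 CONCLUSION

The two bootstraps agree to first order in regular models and separate at low-rank singularities. PB reproduces the spurious components of the original fit. WLB disperses them, at a cost bounded independently of dimension. In the two families studied, for fixed $k$ and large $n$, this cost is also below that of a posterior with a continuous positive prior density. Mixtures with vanishing weights, unknown covariances, or several separated true components are not covered. Joint limits in $N$ and $d$, and fits that reach only a local optimum, also remain open.

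## REPRODUCIBILITY STATEMENT

All results are analytic. Appendix A contains the proofs and states the random-matrix results on which they rely.

## AI USE STATEMENT

This manuscript, including its proofs, was prepared by an AI system.

## REFERENCES

R. Allez and J.-P. Bouchaud. Eigenvector dynamics under free addition. *Random Matrices: Theory and Applications*, 3, 2014.

Anonymous. Parametric APUB for decision making under parameter uncertainty. Under review at ICLR 2027, 2026.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

C. Bordenave, G. Lugosi, and N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probability Theory and Related Fields*, 177, 2020.

P. Bourgade and H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Communications in Mathematical Physics*, 350, 2017.

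P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30, 2002.

S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.

H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25, 1954.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37, 2009.

M. Drton and B. Williams. Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika*, 98, 2011.

R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 48, 2020.

L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 229, 2012.

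T. Fushiki. Bootstrap prediction and Bayesian prediction under misspecified models. *Bernoulli*, 11, 2005.

T. Fushiki, F. Komaki, and K. Aihara. On parametric bootstrapping and Bayesian prediction. *Scandinavian Journal of Statistics*, 31, 2004.

T. Fushiki, F. Komaki, and K. Aihara. Nonparametric bootstrap prediction. *Bernoulli*, 11, 2005.

M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 63, 2017.

I. R. Harris. Predictive fit for natural exponential families. *Biometrika*, 76, 1989.

J. Josse and S. Wager. Bootstrap-based regularization for low-rank matrix estimation. *Journal of Machine Learning Research*, 17, 2016.

S. Liu, M. Gao, and J. Hu. Minimizing upper confidence bounds: A data-driven framework for stochastic programming. In *ICML*, 2026. arXiv:2403.08966.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80, 1958.

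M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 56, 1994.

E. Pompe. Introducing prior information in weighted likelihood bootstrap with applications to model misspecification. arXiv:2103.14445, 2021.

J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 2011.

R. A. Vitale. Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society*, 128, 2000.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A TECHNICAL LEMMAS AND PROOFS

Constants may depend on the model in A.1 and A.7. They are universal in A.3–A.6.

### A.1 Proof of Proposition 1

Write $u=u(\theta)=\sqrt N\,h(\theta)$. Since $h$ is bounded, (S2) gives $|g_\theta|\le C|h|\Gamma$ and $|g_\theta-\langle h,\psi\rangle|\le C|h|^{3/2}\Gamma$. We also have

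$$|p_\vartheta-p_0|\le|g_\vartheta|(p_\vartheta+p_0),\qquad|p_\vartheta-p_0-g_\vartheta p_0|\le g_\vartheta^2(p_\vartheta+p_0).$$

Hence $|\mathbb E_\vartheta f-\mathbb E_0f|\le C|h(\vartheta)|$ whenever $|f|\le\Gamma^2$, and $\mathbb E_\vartheta\psi=h(\vartheta)+O(|h(\vartheta)|^{3/2})$.

**Step 1: localization with moments.** Sample from any $P_\vartheta$. Let the weights be all equal to one, or iid exponential. Put

$$L(\theta)=\sum_ie_ig_\theta(\xi_i),\qquad A=N^{-1/2}\sum_ie_i\psi(\xi_i),\qquad\bar\Gamma=N^{-1}\sum_ie_i\Gamma(\xi_i),$$

$$\Xi=1+|A|+N^{-1/2}\Big|\sum_ie_i\psi'(\xi_i)\Big|+N^{-1/2}\Big|\sum_i(e_i-1)\Big| .$$

With $\tau=1+|u(\vartheta)|$, Rosenthal's inequality gives $\mathbb E\Xi^p\le C_p\tau^p$. By (S2),

$$\big|L(\theta)-\langle u,A\rangle+\tfrac12|u|^2\big|\le|h|^{1/2}\big(C\Xi|u|+\bar\Gamma|u|^2\big).\tag{4}$$

Let $M=1+\sup_\theta\mathbb E_\theta\Gamma$ and $\varepsilon=(4M)^{-2}$. On the compact set $\{|h|\ge\varepsilon\}$, the function $\mathbb E_0g_\theta$ is continuous and negative. For a small fixed $c>0$, let $\mathcal E$ be the event that $\bar\Gamma\le M$ and $L\le-cN$ on this set.

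When $\bar\Gamma\le M$, the function $L/N$ is $M$-Lipschitz, so it suffices to control it on a fixed finite net. At each net point, $L/N-\mathbb E_0g_\theta$ has $p$th absolute moment at most $C_p(\tau/\sqrt N)^p$. The same holds for $\bar\Gamma-\mathbb E_\vartheta\Gamma$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le C_p(\tau/\sqrt N)^p$.

On $\mathcal E$, (4) and the boundedness of $h$ yield

$$L(\theta)\le C\Xi|u|-c|u|^2\quad\text{for all }\theta.\tag{5}$$

Since $L(\theta_0)=0$, a maximizer $\widetilde u$ satisfies $|\widetilde u|\le C\Xi$ on $\mathcal E$. It always satisfies $|\widetilde u|\le C\sqrt N$. Thus $\mathbb E|\widetilde u|^p\le C_p\tau^p$. Under $\vartheta_N$, all moments of the FMO and WLB fits are therefore bounded. Applying the bound conditionally with $\vartheta=\widehat\theta$ gives the same conclusion for PB.

**Step 2: limits of the fits.** By (4) and (S3), $\widetilde u$ lies within $o_{\mathbb P}(1)$ of $\mathcal C$, and $|\widetilde u-A|\le\operatorname{dist}(A,\mathcal C)+o_{\mathbb P}(1)$. Approximate nearest points converge wherever the nearest point is unique. Hence $\widetilde u=\Pi(A)+o_{\mathbb P}(1)$ whenever $A$ has an absolutely continuous limit law.

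For the original sample, $A\Rightarrow Y$. Since $\mathbb Ee_i=1$ and $\mathbb Ee_i^2=2$, the central limit theorem gives the joint limit $(Y+Z_1,Y+Z_2)$ for the scores of two WLB replicates. For two PB replicates, the conditional central limit theorem gives $(\Pi(Y)+Z_1,\Pi(Y)+Z_2)$.

Put $\bar u=\int u\,dQ$ and $u_N=u(\vartheta_N)$. For two conditionally independent replicates,

$$\mathbb E|\bar u-u_N|^2=\mathbb E\langle\widetilde u_1-u_N,\widetilde u_2-u_N\rangle .$$

By the moment bounds, this converges to $\mathbb E|\delta^m-u_0|^2$.

**Step 3: predictive divergence.** Let $\Upsilon(x)=x-1-\log x$. For a random variable $D$ with $\zeta=\mathbb E|D|^3(1+e^D)<\infty$, we claim that

$$\big|\Upsilon(\mathbb Ee^D)-\tfrac12(\mathbb ED)^2\big|\le C\zeta.\tag{6}$$

Indeed, $|\mathbb ED|\le\zeta^{1/3}$ and $0\le\mathbb E(e^D-1-D)\le C(\zeta^{2/3}+\zeta)$. For small $\zeta$, expand $\Upsilon$ at $1$. Otherwise use Jensen's inequality, $0\le\Upsilon(\mathbb Ee^D)\le\mathbb E(e^D-1-D)$, to see that both terms in (6) are $O(\zeta)$.

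Apply (6) for each $\xi$ to $D=g_\theta(\xi)-g_{\vartheta_N}(\xi)$, with $\theta\sim Q$. We have $\mathrm{KL}(P_{\vartheta_N}\|P_Q)=\mathbb E_{\vartheta_N}\Upsilon(\int e^DdQ)$ and

$$\mathbb E_{\vartheta_N}|D|^3(1+e^D)=\mathbb E_{\vartheta_N}|D|^3+\mathbb E_\theta|D|^3\le CN^{-3/2}(1+|u|)^3 .$$

Also $\sqrt N D=\langle u-u_N,\psi\rangle+O(N^{-1/4}(1+|u|)^{3/2}\Gamma)$, and $\mathbb E_{\vartheta_N}\psi\psi^\top\to I$. Therefore

$$N\,\mathbb E\,\mathrm{KL}(P_{\vartheta_N}\|P_Q)=\tfrac12\mathbb E|\bar u-u_N|^2+o(1)\tag{7}$$

for any sequence of ensembles with $\mathbb E\int|u|^3dQ$ bounded. This proves the claim for FMO, PB, and WLB.

**Step 4: the posterior.** Take $\vartheta_N=\theta_0$. The limit $\varpi$ in (S4) satisfies $\varpi(aE)=a^{2\alpha}\varpi(E)$. For large $N$, (S4) also gives $\pi(|u|\le1)\ge cN^{-\alpha}$ and $\pi(|u|\le x)\le Cx^{2\alpha}N^{-\alpha}$ for $x\ge1$.

On $\mathcal E$, we have $L\ge-C\Xi$ for $|u|\le1$. Together with (5), this gives Gaussian posterior tails beyond a constant multiple of $\Xi$. Hence $\int|u|^pdQ^\pi\le C_p\Xi^p$ on $\mathcal E$, and $\mathbb E\int|u|^pdQ^\pi$ is bounded. The tail bound, (4), and (S4) give $\bar u\Rightarrow\delta(G)$. Here $\delta(y)=\langle u\rangle_y$, and $\langle\cdot\rangle_y$ denotes expectation under the law proportional to $e^{\langle u,y\rangle-|u|^2/2}\varpi(du)$.

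The remaining calculation follows Watanabe (2009). By homogeneity, $\int e^{a\langle u,y\rangle-a^2|u|^2/2}\varpi(du)$ is proportional to $a^{-2\alpha}$. Differentiating at $a=1$ gives

$$\langle|u|^2\rangle_y=2\alpha+\langle\delta(y),y\rangle,$$

which also shows that these moments grow polynomially in $y$. Gaussian integration by parts gives

$$\mathbb E\langle\delta(G),G\rangle=\mathbb E\operatorname{div}\delta(G)=\mathbb E\langle|u|^2\rangle_G-\mathbb E|\delta(G)|^2 .$$

Thus $\mathbb E|\delta(G)|^2=2\alpha$, and (7) completes the proof. □

### A.2 Proof of Theorem 1

The formula for $\mathcal R^{\rm F}$ follows from Proposition 1. The function $\Lambda$ is convex, with gradient $\Pi$ almost everywhere. Let $w_j\ge0$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\Pi$. Then

$$\operatorname{Var}\Lambda(G)=\sum_{j\ge0}\frac{w_j}{j+1}.$$

The vectors $(G+Z_1)/\sqrt2$ and $(G+Z_2)/\sqrt2$ are standard Gaussian with correlation $1/2$. Since $\Pi$ is positively homogeneous,

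$$\mathcal R^{\rm W}=\tfrac12\mathbb E\langle\Pi(G+Z_1),\Pi(G+Z_2)\rangle=\sum_{j\ge0}2^{-j}w_j .$$

Now $2^{-j}\le1/(j+1)$, with equality only for $j\le1$. Equality in the theorem therefore holds exactly when $\Pi$ is almost everywhere affine, and hence linear by homogeneity. In that case $\Pi$ is symmetric and $|\Pi y|^2=\langle\Pi y,y\rangle$, so it is an orthogonal projection. Since $\operatorname{dist}(y,\mathcal C)^2=|y|^2-2\Lambda(y)$, its range is $\mathcal C$. The converse is immediate.

For $B$ fits, apply (7) to their empirical law and use $\mathbb E|\Pi(G+Z)|^2=2\,\mathbb E|\Pi(G)|^2$. □

### A.3 Spectral spacing

We use four published facts. From now on, $G$ and $Z$ are standard Gaussian symmetric matrices.

*(R1)* Each $\lambda_i(G)$ has variance at most $1$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Also $0\le\mathbb E\lambda_1(G)\le\sqrt{2n}$. An $a\times b$ matrix of iid standard normals, with $a\ge b$, has expected least singular value at least $\sqrt a-\sqrt b$ (Davidson & Szarek, 2001).

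*(R2)* Let $z_i$ be the upper $i/n$ quantile of the semicircle law on $[-\sqrt{2n},\sqrt{2n}]$. Then $\max_i|\lambda_i(G)-z_i|\le1$ with probability at least $1-Cn^{-2}$. This is a weak form of Theorem 2.2 of Erdős et al. (2012).

*(R3)* Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Vitale, 2000).

*(R4)* For fixed $\beta\ge0$, $b=\max(\beta,1)$, and $|v|=1$, the top eigenvalue of $\beta vv^\top+G/\sqrt{n/2}$ tends in probability to $b+1/b$. Its unit eigenvector $x$ satisfies $\langle x,v\rangle^2\to1-b^{-2}$ (Benaych-Georges & Nadakuditi, 2011).

Fix $S\in\mathcal C_k$. Let $r$ count its eigenvalues above $\sqrt{n/2}$, and write $S=S_r+S'$, where $S_r$ carries those eigenvalues.

**Lemma 1 (Spacing below the outliers).** *Let $Y=S+\sigma G$, with $1\le\sigma\le\sqrt2$. With probability at least $1-Cn^{-2}$, for all $r<i\le j\le n$,*

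$$\lambda_i(Y)-\lambda_j(Y)\le C\sqrt n\,\Big\{\Big(\frac{j-i}n\Big)^{2/3}+\Big(\frac kn\Big)^{1/3}\Big\}.\tag{8}$$

*Proof.* For unit vectors $x,y$,

$$\mathbb E(x^\top Gx-y^\top Gy)^2=2(1-\langle x,y\rangle^2)\le2|x-y|^2 .$$

By (R3), with $g$ a standard Gaussian vector,

$$\mathbb E\lambda_1(S'+\sigma G)\le\mathbb E\max_{|x|=1}\{x^\top S'x+\sigma\sqrt2\langle g,x\rangle\}.$$

Let $P$ project onto the range of $S'$, and put $a=|Px|$. Then $x^\top S'x\le a^2\sqrt{n/2}$ and $\langle g,x\rangle\le|Pg|+(1-a^2/2)|g|$. The maximum is thus at most $\sigma\sqrt2(|g|+|Pg|)+(\sqrt n-|g|)_+$. Its mean is at most $\sigma\sqrt{2n}+2\sqrt k+2$. By Gaussian concentration, with probability at least $1-n^{-2}$,

$$\lambda_1(S'+\sigma G)\le\sigma\sqrt{2n}+C(\sqrt k+\sqrt{\log n})\le\sigma z_0+C\sqrt n\,(k/n)^{1/3}.$$

Weyl's inequalities give $\lambda_i(Y)\ge\sigma\lambda_i(G)$ for all $i$. They also give $\lambda_i(Y)\le\sigma\lambda_{i-k}(G)$ for $i>k$, and $\lambda_i(Y)\le\lambda_1(S'+\sigma G)$ for $i>r$. Semicircle quantiles satisfy $|z_i-z_j|\le C\sqrt n\,(|i-j|/n)^{2/3}$. With (R2), these bounds show that $|\lambda_i(Y)-\sigma z_i|\le C\sqrt n\,(k/n)^{1/3}$ for every $i>r$. This implies (8). □

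### A.4 Averaging disperses a low-rank projector

Let $T(M)$ be the projector onto the top $k$ eigenvectors of $M$. For $0<t\le1$, define

$$X_t(Y)=\mathbb E_ZT(Y+\sqrt t\,Z),\qquad m(t)=\mathbb E\big|X_t(S+\sqrt{2-t}\,G)\big|^2 .$$

The map $X_t$ is smooth with bounded derivatives. It satisfies $0\preceq X_t\preceq I$ and $\operatorname{tr}X_t=k$, so $|X_t|^2\le k$.

**Lemma 2 (Dispersion).** *For $0<t\le1$, we have $m(t)\le r+Ck^2/(nt^6)$.*

*Proof.* **Step 1: dissipation.** Let $|\nabla X_t|^2$ be the sum of the squared norms of the derivatives along an orthonormal basis of symmetric matrices. Since $\partial_tX_t=\frac12\Delta X_t$,

$$m'(t)=\mathbb E\big[\langle X_t,\Delta X_t\rangle-\tfrac12\Delta|X_t|^2\big]=-\mathbb E|\nabla X_t|^2,\tag{9}$$

where all fields are evaluated at $Y=S+\sqrt{2-t}\,G$.

**Step 2: symmetry bounds the gradient from below.** For orthogonal $O$, we have $X_t(OYO^\top)=OX_t(Y)O^\top$. Almost surely $Y$ has distinct eigenvalues $\lambda_i$, with unit eigenvectors $x_i$. Reflection along any $x_i$ fixes $Y$. Hence

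$$X_t(Y)=\sum_if_i\,x_ix_i^\top,\qquad0\le f_i\le1,\qquad\sum_if_i=k .$$

An infinitesimal rotation in the plane of $x_i,x_j$ moves $Y$ by $(\lambda_i-\lambda_j)(x_ix_j^\top+x_jx_i^\top)$. It moves $X_t(Y)$ by $(f_i-f_j)$ times the same matrix. These matrices are orthogonal for distinct pairs, so

$$|\nabla X_t(Y)|^2\ge\sum_{i<j}\frac{(f_i-f_j)^2}{(\lambda_i-\lambda_j)^2}.\tag{10}$$

**Step 3: a Nash-type inequality.** Suppose $\sqrt{k/n}\le s\le1/4$. Then $r\le n/16$ and $sn\ge1$. Partition $\{r+1,\ldots,n\}$ into consecutive blocks $I$ with $sn\le|I|\le4sn$. On the event (8), the eigenvalues in each block span at most $C\sqrt n\,s^{2/3}$. For each block,

$$\sum_{i\in I}f_i^2-\frac1{|I|}\Big(\sum_{i\in I}f_i\Big)^2=\frac1{|I|}\sum_{i<j\text{ in }I}(f_i-f_j)^2 .$$

Summing over blocks and using (10) gives

$$0\le\sum_{i>r}f_i^2-\sum_I\frac1{|I|}\Big(\sum_{i\in I}f_i\Big)^2\le Cs^{1/3}|\nabla X_t|^2 .\tag{11}$$

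The subtracted sum is at most $k^2/(sn)$, and $\sum_{i\le r}f_i^2\le r$. Taking expectations and using (9),

$$m(t)\le r+\frac{C_1k}{n^2}+\frac{k^2}{sn}-Cs^{1/3}m'(t).\tag{12}$$

**Step 4: integration.** Put $\eta(t)=(n/k^2)\{m(t)-r-C_1k/n^2\}$. This function is nonincreasing and at most $n/k$. Whenever $\eta\ge16$, the choice $s=\eta^{-1/2}$ is allowed in (12). It gives

$$\eta\le\eta^{1/2}-C\eta^{-1/6}\eta',\qquad\text{and hence}\qquad(\eta^{-1/6})'\ge c .$$

If $\eta(t)\ge16$, this holds throughout $(0,t]$, so $\eta(t)\le(ct)^{-6}$. The lemma follows. □

We record one further bound. Since $X_1(Y)=\mathbb E_ZX_{1/2}(Y+Z/\sqrt2)$, Gaussian integration by parts and Bessel's inequality give

$$|\nabla X_1(Y)|^2\le2\,\mathbb E_Z|X_{1/2}(Y+Z/\sqrt2)|^2\le2k,\qquad\mathbb E|\nabla X_1(S+G)|^2\le2m(1/2).\tag{13}$$

### A.5 Proof of Theorem 2

**Step 1: the oracle inequality.** Put $M=S+G+Z$ and $\rho=\|M-S_r\|_{\rm op}$. Let $\Pi_r$ be the projection onto $\mathcal C_r$. Weyl's inequalities give $\|M-\Pi_r(M)\|_{\rm op}\le\rho$. Since $\Pi_r(M)-S_r$ has rank at most $2r$,

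$$|\Pi_r(M)-S_r|^2\le8r\rho^2 .$$

The remaining components satisfy

$$0\preceq\Pi(M)-\Pi_r(M)\preceq\rho\,T(M)\preceq4\sqrt n\,T(M)+(\rho-4\sqrt n)_+I .$$

We have $\rho\le\sqrt{n/2}+\|G+Z\|_{\rm op}$. By (R1), $\mathbb E\rho^2\le Cn$ and $n\,\mathbb E(\rho-4\sqrt n)_+^2\le C$. Average the two displays over $Z$. The Frobenius norm is monotone on positive semidefinite matrices, so

$$\mathbb E|\delta^{\rm W}-S|^2\le C\{rn+|S'|^2+n\,m(1)+1\}.$$

Lemma 2 and the identity $rn/2+|S'|^2=\sum_i\min\{\lambda_i(S)^2,n/2\}$ prove (a).

**Step 2: trace bounds.** Now let $S=0$. We have $\mathbb E\operatorname{tr}G^2\ge n^2/2$ and $\mathbb E\operatorname{tr}G^4\le Cn^3$. Hölder's inequality and symmetry give $\mathbb E\sum_i\lambda_i(G)_+\ge cn^{3/2}$. Hence $\mathbb E\operatorname{tr}\Pi(G)\ge ck\sqrt n$.

Any symmetric matrix $A$ satisfies $(\operatorname{tr}A)^2\le|A|^2\operatorname{rank}A$. This gives $\mathbb E|\delta^{\rm F}|^2\ge ckn$ and $\mathbb E|\delta^{\rm W}|^2\ge ck^2$. It also gives $\mathbb E|\delta^{\rm P}|^2\ge ck^2$, because adding $\Pi(G)\succeq0$ to $Z$ cannot lower an eigenvalue. The upper bounds in (b) follow from $|\Pi(M)|^2\le k\|M\|_{\rm op}^2$.

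**Step 3: PB retains the surplus.** By Step 2, it remains to treat $k\le\varepsilon n$ for a small universal $\varepsilon$. Put $\widehat S=\Pi(G)$. Let the columns of $U$ be the top $k$ eigenvectors of $G$, and let $U_\perp$ complete the basis. Put $D=U_\perp^\top ZU$, and let $V=U_\perp D(D^\top D)^{-1/2}$.

The matrix $O=(2U+V)/\sqrt5$ has orthonormal columns. Given $G$, the two diagonal blocks of $Z$ in this basis are centered and independent of $D$. Writing $\|\cdot\|_*$ for the nuclear norm,

$$\mathbb E\operatorname{tr}O^\top(\widehat S+Z)O=\tfrac45\big(\mathbb E\operatorname{tr}\widehat S+\mathbb E\|D\|_*\big)\ge\tfrac45(1.95+0.95)\,k\sqrt{n/2}.$$

The inequality holds by (R1) and (R2) when $\varepsilon$ is small. Testing the supremum that defines $\Lambda$ on multiples of $OO^\top$ gives $\Lambda(M)\ge(\operatorname{tr}O^\top MO)_+^2/(2k)$. By Jensen's inequality, $\mathbb E\Lambda(\widehat S+Z)\ge1.3\,kn$. By (R1), $\mathbb E\Lambda(Z)\le k(2n+1)/2\le1.1\,kn$. Convexity of $\Lambda$ now yields

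$$\mathbb E\langle\delta^{\rm P},\widehat S\rangle\ge\mathbb E\Lambda(\widehat S+Z)-\mathbb E\Lambda(Z)\ge0.2\,kn .$$

Since $\mathbb E|\widehat S|^2\le Ckn$, the Cauchy–Schwarz inequality proves (b).

**Step 4: the limiting overlap density.** Fix $k$. The FMO limit in (c) follows from (R1) and (R2).

For WLB, put $M=G+Z$. Then $G=M/2+G'/\sqrt2$, where $G'$ is standard and independent of $M$. For $j\le k$, let $\nu_j$ be the spectral measure of $G/\sqrt{n/2}$ at the $j$th eigenvector of $M$. In the eigenbasis of $M$, the $j$th diagonal entry of this matrix tends to $\sqrt2$. The other entries of that column are iid $\mathcal N(0,1/(2n))$ and independent of the complementary minor.

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and let $w=\int(\zeta-y)^{-1}\mathrm{sc}(dy)$ for nonreal $\zeta$, so that $\zeta=w+1/w$. By interlacing, the spectral distribution of the minor tends to $\mathrm{sc}$. The Schur complement formula gives, in probability,

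$$\int\frac{\nu_j(dy)}{\zeta-y}\to\frac1{\zeta-\sqrt2-w/2}=\frac w{(1-w/\sqrt2)^2}=\sum_{l\ge0}(l+1)2^{-l/2}w^{l+1}.$$

The orthonormal polynomials $U_l$ of $\mathrm{sc}$ satisfy $\int U_l(y)(\zeta-y)^{-1}\mathrm{sc}(dy)=w^{l+1}$. Thus $\nu_j$ converges weakly in probability to $a\cdot\mathrm{sc}$, where

$$a=\sum_{l\ge0}(l+1)2^{-l/2}U_l,\qquad\int a^2\,d\,\mathrm{sc}=\sum_{l\ge0}(l+1)^22^{-l}=12 .$$

**Step 5: convergence of the squared norm.** Apply (11) at $t=1$ with a fixed large number $J$ of nearly equal blocks. By (13) and Lemma 2, $\mathbb E|\nabla X_1(G)|^2\le Ck^2/n$. The exceptional event has probability $O(n^{-2})$, so

$$n\,m(1)=\mathbb E\sum_I\frac n{|I|}\Big(\sum_{i\in I}f_i\Big)^2+O(k^2J^{-1/3})+o(1).$$

The measure that places mass $f_i$ at the $i$th rescaled eigenvalue of $G$ is $\sum_{j\le k}\mathbb E_Z\nu_j$. By Step 4, each block mass tends in probability to $k$ times the integral of $a\,d\,\mathrm{sc}$ over the corresponding quantile interval. Letting $n\to\infty$ and then $J\to\infty$ gives $n\,m(1)\to12k^2$.

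Finally, fix $\varepsilon>0$. By (R1) and (R2), we can write $\Pi(M)=2\sqrt n\,T(M)+E_1+E_2$, where $\pm E_1\preceq\varepsilon\sqrt n\,T(M)$ and $\mathbb E|E_2|^2\to0$. If $\pm E\preceq A$, then $|A|^2-|E|^2=\operatorname{tr}(A-E)(A+E)\ge0$. Hence $|\mathbb E_ZE_1|\le\varepsilon\sqrt n\,|X_1(G)|$. Letting $\varepsilon\downarrow0$ gives $\mathbb E|\delta^{\rm W}|^2\to4\cdot12k^2$. □

### A.6 Proof of Theorem 3

Let $x$ be the top eigenvector of $Y$. We show that $\delta^m/\sqrt{n/2}-c^mxx^\top\to0$ in probability. By (R1), the convergence then holds in $L^2$. The formula for $\mathcal L^m$ follows because $\beta\langle x,v\rangle^2\to c_*$. For FMO, the claim is (R4).

**Step 1: PB.** Suppose $\Pi(Y)=\lambda\sqrt{n/2}\,xx^\top$. By symmetry, $\delta^{\rm P}/\sqrt{n/2}$ equals $a_n(\lambda)xx^\top$ plus a multiple of $I-xx^\top$. It is positive semidefinite with trace at most $C(1+\lambda)$, so the second part has norm $O((1+\lambda)/\sqrt n)$.

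By (R4), $a_n(\lambda)\to(\lambda+1/\lambda)(1-\lambda^{-2})=\lambda-\lambda^{-3}$ for $\lambda>1$. Each $a_n$ is nondecreasing because $\Lambda$ is convex, so the convergence is locally uniform. Since $\lambda\to c^{\rm F}\ge2$, the claim follows.

**Step 2: WLB.** If $\beta\le1$, then $r=0$, and Lemma 2 gives $X_1(Y)\to0$. If $\beta>1$, then $r=1$. Apply (11) with $s=n^{-1/2}$ and use (13). This gives $\sum_{i>1}f_i^2\to0$, so $X_1(Y)=f_1xx^\top+o_{\mathbb P}(1)$.

The matrix $Y+Z$ has effective signal strength $\beta/\sqrt2$. By (R4), $v^\top X_1(Y)v\to(1-2/\beta^2)_+$. Therefore

$$f_1\to\frac{(1-2/\beta^2)_+}{1-1/\beta^2}.$$

The top eigenvalue of $(Y+Z)/\sqrt{n/2}$ tends in $L^2$ to a constant, which is $\beta+2/\beta$ when $\beta>\sqrt2$. Multiplying the two limits gives $c^{\rm W}$.

**Step 3: comparison.** For $\beta\le1$, we have $c_*=c^{\rm W}=0$, $c^{\rm P}=15/8$, and $c^{\rm F}=2$. For $\beta>1$,

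$$\frac1\beta<\frac2\beta-\frac1{\beta^3}<c^{\rm P}-c_*<c^{\rm F}-c_*=\frac2\beta .$$

If $1<\beta\le\sqrt2$, then $|c^{\rm W}-c_*|=\beta-1/\beta\le1/\beta$. If $\beta>\sqrt2$, then

$$-\frac1\beta<c^{\rm W}-c_*=\frac2\beta-\frac3{\beta(\beta^2-1)}<\frac2\beta-\frac1{\beta^3}.$$

This proves the strict ordering.

Put $y=\beta^2$. Then $\mathcal L^{\rm W}=y$ for $y\le2$, and otherwise

$$\mathcal L^{\rm W}=2+\frac{3(y-2)(y-4)}{y(y-1)^2}.$$

The fraction is nonpositive on $[2,4]$ and vanishes at infinity. It is below $1/5$ for $y\ge4$, because $y^3-17y^2+91y-120$ has minimum $27$ on that range, attained at $y=7$. □

### A.7 Proofs of Theorem 4 and Corollary 1

**Step 1: the mixture.** Let $\mu$ and $\Sigma$ be the mean and covariance of the mixing law $\sum_jw_j\delta_{m_j}$. Set

$$h=(\mu,\Sigma/\sqrt2),\qquad\psi=\big(\xi,(\xi\xi^\top-I)/\sqrt2\big),\qquad\Gamma=Ce^{C|\xi|}.$$

Since the means are bounded and the weights are bounded below, (S1) holds and $\max_j|m_j|^2\le C|h|$. Expand each $e^{\langle m_j,\xi\rangle-|m_j|^2/2}$ through order four in $m_j$. This gives

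$$f:=p_\theta/p_0-1=\langle h,\psi\rangle+\langle h',\psi'\rangle+O(|h|^{5/2}e^{C|\xi|}).$$

Here $\psi'$ lists the Hermite polynomials of degrees two to four. Their coefficients come from $\mu\mu^\top$ and the third and fourth mixing moments, and are $O(|h|^{3/2})$.

Now use $|\log(1+f)-f+f^2/2|\le|f|^3\max\{1,(1+f)^{-1}\}$ and $(1+f)^{-1}\le Ce^{C|\xi|}$. Adding the entries of $\psi\psi^\top-I$ to $\psi'$ gives (S2).

The covariance of $k+1$ points lies in $\mathcal C_k$. For fixed positive weights, every element of $\mathcal C_k$ is the covariance of a linear image of $k+1$ affinely independent points in $\mathbb R^k$. Hence $h(\Theta)$ coincides with $\mathbb R^d\times\mathcal C_k$ near zero, which gives (S3).

For (S4), change variables from the means to $\mu$ and $b=(m_j-m_{k+1})_{j\le k}\in\mathbb R^{kd}$. The Jacobian has absolute value one. The matrix $\Sigma$ is quadratic in $b$, and $|\Sigma|$ is comparable to $|b|^2$ uniformly in the weights. Rescale $\mu$ by $t^{-1}$ and $b$ by $t^{-1/2}$. Dominated convergence gives (S4) with $2\alpha=d+kd/2$.

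**Step 2: the factor model.** Let $\Omega_0=I+V_0V_0^\top$. Use the same $\psi$, evaluated at $\Omega_0^{-1/2}(\xi-\mu_0)$, and put

$$h=\Big(\Omega_0^{-1/2}(\mu-\mu_0),\ \Omega_0^{-1/2}(VV^\top-V_0V_0^\top)\Omega_0^{-1/2}/\sqrt2\Big).$$

The log-density ratio is a quadratic polynomial in $\xi$, so $g_\theta=\langle h+h',\psi\rangle-\mathrm{KL}(P_0\|P_\theta)$ for some $h'$. Taylor expansion gives $h'=O(|h|^2)$ and $\mathrm{KL}(P_0\|P_\theta)=|h|^2/2+O(|h|^3)$. Thus (S1) and (S2) hold with $\Gamma=C(1+|\xi|^2)$.

Rotate coordinates so that $V_0V_0^\top=\operatorname{diag}(A_0,0)$, with $A_0\succ0$ of size $r_0$. For small $h$, we can write

$$V=\begin{pmatrix}A^{1/2}&0\\ D^\top A^{-1/2}&b\end{pmatrix}O,\qquad VV^\top=\begin{pmatrix}A&D\\ D^\top&D^\top A^{-1}D+bb^\top\end{pmatrix},$$

where $O$ is orthogonal and $b\in\mathbb R^{n\times k}$. All $(A,D,b)$ near $(A_0,0,0)$ occur. Since $D^\top A^{-1}D=O(|h|^2)$, and whitening leaves the lower right block unchanged, (S3) holds with $\mathcal C=\mathbb R^{q_0}\times\mathcal C_k$.

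Split the last $n$ rows of $V$ into their components along and orthogonal to the span of the first $r_0$ rows. This represents Lebesgue measure on $V$ as the image of $J(A)\,dA\,dD\,db\,dO$, where $J$ is continuous and positive and $dO$ is Haar measure. Rescale $(\mu-\mu_0,A-A_0,D)$ by $t^{-1}$ and $b$ by $t^{-1/2}$. This gives (S4) with $2\alpha=q_0+kn/2$.

**Step 3: the coefficients.** In both models, $\Pi$ acts separately on the two orthogonal blocks. On $\mathbb R^{q_0}$, all three estimators in (2) equal the observation and contribute $q_0/2$. On the matrix block, Theorem 2 and Theorem 3 at $\beta=0$ give the FMO, PB, and WLB rows of Table 1. The Bayesian row is $\alpha-q_0/2=kn/4$. This proves Theorem 4.

**Step 4: reweighting.** Let $\mathbb E^*$ denote expectation over the bootstrap weights. Since $\omega_N$ is bounded, (7) applies to $\omega_NQ^{\rm W}$. By Steps 1 and 2 of A.1, its mean is $\bar u=\mathbb E^*[\omega_N\Pi(A)]+o(1)$ in $L^2$, where $A$ is the weighted score.

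On the matrix block, $0\preceq\mathbb E^*[\omega_N\Pi(A)]\preceq\mathbb E^*\Pi(A)/(1-\gamma)$. This block therefore contributes at most $\Delta^{\rm W}/(1-\gamma)^2$ in the limit.

On the regular block, $\Pi$ is the identity and

$$\mathbb E^*[\omega_NA]=N^{-1/2}\sum_i\psi(\xi_i)+N^{-1/2}\sum_ia_i\psi(\xi_i),\qquad a_i=\mathbb E^*[\omega_N(e_i-1)].$$

The first term has $L^2$ norm $\sqrt{q_0}$. Bessel's inequality gives $\sum_ia_i^2\le\operatorname{Var}^*\omega_N\le\gamma/(1-\gamma)$. Since $N^{-1}\sum_i\psi(\xi_i)\psi(\xi_i)^\top\to I$ in $L^1$, the second term has $L^2$ norm at most $\sqrt{\gamma/(1-\gamma)}+o(1)$. The triangle inequality proves Corollary 1. □
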